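# Gaussian-Kernel Quantization of Gaussian-Tailed Targets Overfits the Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Korba and Slepčev proved that $n$ equally weighted points can approximate a light-tailed distribution in Maximum Mean Discrepancy (MMD) at rate $n^{-1}$, up to logarithms. In their experiments, particles optimized with a Gaussian kernel did better still, but formed rings and lost accuracy when evaluated at a smaller bandwidth. We prove that this loss is unavoidable, and we compute it. For targets with isotropic Gaussian tails in any fixed dimension, every sequence of point sets within a factor $n^{o(1)}$ of optimal at bandwidth $h$ has MMD $n^{-\beta(h,b)+o(1)}$ at each fixed bandwidth $b$. The exponent is explicit. It is suboptimal for all $b\neq h$, and for small $b$ it is below the Monte Carlo exponent.

We also bound the accuracy of all stationary states, for a fixed Gaussian kernel and a dissipative potential with Lipschitz gradient. Every stationary state of Stein Variational Gradient Descent (SVGD), Normalized SVGD or MMD descent is at Wasserstein distance at least $c/\log n$ from the target. For isotropic Gaussian targets, both results extend to the Kernel Stein Discrepancy (KSD).

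## 1. Introduction

Particle methods approximate a distribution $\pi$ by an empirical measure $\mu_n=\frac1n\sum_{i=1}^n\delta_{x_i}$. The particles interact through a kernel, and the result is usually assessed by a discrepancy built from the same kernel. A user, however, rarely knows which kernel suits the functions to be integrated. It therefore matters how much accuracy survives a change of kernel.

Xu et al. (2022) bounded the optimal MMD and KSD errors by $(\log n)^{C}/n$. Their point sets come from discrepancy theory, and one set achieves this rate for every fixed Gaussian bandwidth. Numerical minimization with a Gaussian kernel gave steeper slopes than $-1$. However, the optimized particles developed rings (their Figure 3), and their advantage disappeared at smaller evaluation bandwidths (their Figure 5). The experiments leave open whether this is a defect of the optimizer or a consequence of optimality.

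We show that it is a consequence of optimality. For targets with isotropic Gaussian tails, near-optimality at one bandwidth determines the convergence exponent at all others. We then drop optimality and assume only stationarity. For dissipative potentials with Lipschitz gradient, stationary states with a fixed Gaussian kernel are at best logarithmically accurate in Wasserstein distance and in Laplace-kernel MMD. Independent samples converge polynomially in both metrics. This lower bound covers SVGD, whose quantization properties Xu et al. left open.

Section 2 recalls the discrepancies and the particle systems, and Section 3 reviews earlier work. Section 4 treats optimal point sets and Section 5 treats stationary states. The auxiliary lemmas are proved in the appendices.

**Notations.** We write $L=\log n$, and $B_r$ for the closed centered ball of radius $r$ in $\mathbb R^d$. The target has density $\pi=e^{-U}$. Convolution is denoted by $\star$ and the 1-Wasserstein distance by $W_1$. Particles may coincide. The dimension, the target and all bandwidths are fixed as $n\to\infty$. Positive constants $c,C$ may change from line to line, and never depend on $n$ or on the particles.

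## 2. Background

### 2.1. MMD and KSD

Let $k_b(x,y)=e^{-|x-y|^2/2b^2}$, with reproducing kernel Hilbert space (RKHS) $\mathcal H_b$, complexified when needed. For a finite signed measure $\nu$, set

$$\|\nu\|_b^2=\iint k_b\,d\nu\,d\nu=C_b\int|\hat\nu(\xi)|^2e^{-b^2|\xi|^2/2}\,d\xi. \tag{1}$$

Then $\mathrm{MMD}_b(\mu,\pi)=\|\mu-\pi\|_b\le W_1(\mu,\pi)/b$, and $|\int f\,d\nu|\le\|f\|_{\mathcal H_b}\|\nu\|_b$. The squared RKHS norm is a constant multiple of $\int|\hat f|^2e^{b^2|\xi|^2/2}d\xi$. For $0<a<b^{-2}$, a Gaussian integral therefore gives

$$\big\|e^{-a|x-x_0|^2+i\xi\cdot x}\big\|_{\mathcal H_b}=C_{a,b}\exp\Big(\frac{|\xi|^2}{4(b^{-2}-a)}\Big). \tag{2}$$

We reserve $h$ for the bandwidth used to produce the particles, and write $k=k_h$. With $k_\pi$ the Langevin Stein kernel of $k$, we have $\mathrm{KSD}^2(\mu|\pi)=\iint k_\pi\,d\mu\,d\mu$.

### 2.2. Particle Systems

Let $\rho=k\star\mu_n$ and $p=k\star\pi$. MMD descent (Arbel et al., 2019) and KSD descent (Korba et al., 2021) are the flows $\dot x_i=v(x_i)$ with, respectively,

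$$v=-\nabla(\rho-p)\qquad\text{and}\qquad v=-\nabla F,\quad F=\int k_\pi(\cdot,y)\,d\mu_n(y).$$

For SVGD and its normalized version, set

$$v(x)=\frac1n\sum_{j=1}^n m_j\,k(x,x_j)\Big(\frac{x-x_j}{h^2}-q_j\Big). \tag{3}$$

SVGD (Liu & Wang, 2016) has velocity $v$ with $m_j=1$ and $q_j=\nabla U(x_j)$. Normalized SVGD (NSVGD; Xu et al., 2022), with both of its bandwidths equal to $h$, has velocity $\rho^{-1/2}v$ with

$$m_j=\rho(x_j)^{-1/2},\qquad q_j=\nabla U(x_j)+\tfrac12\nabla\log\rho(x_j).$$

In all four cases, $\mu_n$ is *stationary* if $v(x_i)=0$ for every $i$.

## 3. Related Work

**Quantization and quadrature.** Rates near $n^{-1}$ for Gaussian kernels were obtained by Xu et al. (2022) and, through kernel thinning, by Dwivedi & Mackey (2024). Colasanto et al. (2026) found sharp rates for power kernels. With free weights, scaled Gauss–Hermite rules converge faster than any power (Karvonen et al., 2021). These results bound the error in the norm for which the rule is designed. We ask what optimality in one norm forces in the others.

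Our proof borrows several ideas. Gaussian and Hermite spaces are known to be closely linked (Gnewuch et al., 2024). The obstruction to equal weights in the tails goes back to Bernstein; see Gautschi (1975). Equal-weight rules are supplied by a theorem of Kane (2015). Our use of the maximum principle is modeled on Ostrowski's classical argument relating overconvergence to gaps in power series.

**Stationary states.** Chen et al. (2025) showed that consistent stationary MMD points integrate fixed RKHS functions with error $o(\mathrm{MMD})$. Theorem 5.1 shows that stationarity is harmful on rougher classes. It builds on the idea of bounding a support through the zeros of an analytic optimality condition, used in dimension one by Dytso et al. (2020) and Polyanskiy & Wu (2020). In higher dimensions the zero set is generally infinite, and we bound the volume of its neighborhood.

**SVGD with finitely many particles.** Banerjee et al. (2025) and Liu et al. (2026) proved KSD bounds of order $n^{-1/2}$ for time averages. Our lower bounds concern stationary states and stronger metrics, so they are compatible with these results.

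## 4. Optimal Quantizers at Other Bandwidths

Let $Q_n(h)=\inf_{x_1,\dots,x_n}\mathrm{MMD}_h(\mu_n,\pi)$. We call a sequence $(\mu_n)$ *near-optimal at bandwidth $h$* if $\mathrm{MMD}_h(\mu_n,\pi)\le n^{o(1)}Q_n(h)$.

**Assumption 1.** The potential $U$ is continuous, and $U(x)=\frac{|x|^2}{2\sigma^2}+o(|x|^2)$ as $|x|\to\infty$, for some $\sigma>0$.

This covers finite Gaussian mixtures with common covariance $\sigma^2I$, and logistic regression posteriors with an isotropic Gaussian prior. Define

$$t_b=\frac{b}{\sqrt{b^2+2\sigma^2}},\qquad \beta(h,b)=\frac1{t_h}\operatorname{artanh}\Big(\frac{t_{\min(b,h)}^2}{t_h}\Big),\qquad \alpha(h)=\beta(h,h)>1.$$

**Theorem 4.1.** *Suppose Assumption 1 holds, and fix $h>0$. Then $Q_n(h)=n^{-\alpha(h)+o(1)}$, and every sequence that is near-optimal at bandwidth $h$ satisfies*

$$\mathrm{MMD}_b(\mu_n,\pi)=n^{-\beta(h,b)+o(1)}\qquad\text{for every fixed }b>0.$$

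*Remark 4.2.* We have $\beta(h,b)<\alpha(b)$ for all $b\ne h$. For $b>h$ this holds because $\alpha$ is increasing. For $b<h$ it holds because $s\mapsto s\operatorname{artanh}(st_b^2)$ is increasing and $1/t_h<1/t_b$.

Near-optimal points converge more slowly than i.i.d. samples whenever $t_b^2<t_h\tanh(t_h/2)$. Since $\beta(h,b)\to0$ as $b\to0$, they have no polynomial rate in $W_1$. The table gives the exponents for $\sigma^2=1/2$ and $h=1$, at the evaluation bandwidths of Figure 5 in Xu et al., read in convention (1).

| Evaluation bandwidth $b$ | 1 | 0.7 | 0.3 |
|---|---|---|---|
| Points near-optimal at $h=1$ | 1.25 | 0.71 | 0.17 |
| Points near-optimal at $b$ | 1.25 | 1.14 | 1.03 |
| I.i.d. samples | 0.5 | 0.5 | 0.5 |

*Proof of Theorem 4.1.* Rescale so that $2\sigma^2=1$. Write $\alpha=\alpha(h)$ and

$$\lambda=\sqrt{1+h^{-2}},\qquad \tau=\operatorname{artanh}\frac1\lambda,\qquad \theta_b=\operatorname{artanh}\frac{\lambda}{1+b^{-2}},\qquad J=\lambda L.$$

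The number $\theta_b$ is defined when $b^{-2}>\lambda-1$. This range contains $(0,h]$ and a neighborhood of $h$. On it, $n^{-\beta(h,b)}=e^{-\min(\theta_b,\tau)J}$, and $\theta_h=\tau$.

Let $\bar\pi$ be the restriction of $\pi$ to the ball $|x|^2\le(\alpha+2)L$. Its density is $e^{-|x|^2+o(L)}$, uniformly on that ball. For large $n$ the discarded mass is at most $n^{-\alpha-1}$, so we may replace $\pi$ by $\bar\pi$ in every MMD.

**Step 1: Hermite coefficients.** Let $H_l(y)=\mathrm{He}_l(y)e^{-y^2/4}/\sqrt{l!}$, where $\mathrm{He}_l$ is the probabilists' Hermite polynomial. Then $|H_l|\le1$ (Indritz, 1961). For $j\in\mathbb N_0^d$ and a compactly supported signed measure $\nu$, put

$$\psi_j(x)=\prod_{i=1}^dH_{j_i}(2\sqrt\lambda\,x\cdot e_i),\qquad c_j(\nu)=\int\psi_j\,e^{|x|^2}d\nu.$$

The $\psi_j$ are orthogonal in $L^2(dx)$ and have equal norms. For $\theta>0$, Mehler's formula reads

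$$\sum_je^{-2\theta|j|}\psi_j(x)\psi_j(y)=C_\theta\exp\Big(-\lambda\tanh\theta\,(|x|^2+|y|^2)-\frac{\lambda|x-y|^2}{\sinh2\theta}\Big). \tag{4}$$

Integrating it gives

$$\sum_je^{-2\theta|j|}c_j(\nu)^2=C_\theta\|e^{a|x|^2}\nu\|_w^2,\qquad a=1-\lambda\tanh\theta,\quad w^{-2}=\lambda(\coth\theta-\tanh\theta). \tag{5}$$

At $\theta=\tau$ we have $a=0$ and $w=h$.

Lemma A.3 shows that $Q_n(h)\le n^{-\alpha+o(1)}$. It thus suffices to prove the formula for $\mathrm{MMD}_b$ along any subsequence on which $\nu=\mu_n-\bar\pi$ satisfies

$$\|\nu\|_h\le n^{-\alpha+o(1)}. \tag{6}$$

The case $b=h$ then also gives the lower bound on $Q_n(h)$.

By Lemma A.2, (6) implies $\int e^{|x|^2}d|\nu|\le n^{o(1)}$. Combining this with (5) at $\theta=\tau$, we get, uniformly in $j$,

$$|c_j(\nu)|\le n^{o(1)}e^{-\tau(J-|j|)_+}. \tag{7}$$

**Step 2: upper bound.** Let $b\le h$ and $0<\theta<\theta_b$. By (7), the left side of (5) is at most $e^{-2\theta J+o(J)}$. Here $a>0$ and $w^{-2}-a=\lambda\coth\theta-1>b^{-2}$. Test $e^{a|x|^2}\nu$ against $e^{-a|x|^2-i\xi\cdot x}$ and use (2):

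$$|\hat\nu(\xi)|\le e^{-\theta J+o(J)}\exp\Big(\frac{|\xi|^2}{4(\lambda\coth\theta-1)}\Big).$$

The square of the last factor is integrable against $e^{-b^2|\xi|^2/2}$. Hence $\|\nu\|_b\le e^{-\theta J+o(J)}$, and we let $\theta\uparrow\theta_b$. For $b>h$, (1) gives $\|\nu\|_b\le C\|\nu\|_h$.

**Step 3: a smaller error would force smaller coefficients.** First let $b^{-2}>\lambda-1$. Suppose that for some $\eta>0$, along a subsequence,

$$\|\nu\|_b\le e^{-(\min(\theta_b,\tau)+\eta)J}. \tag{8}$$

Write $c_l=c_{(l,0,\dots,0)}(\nu)$ and consider the entire function

$$\Phi(z)=\sum_{l\ge0}\frac{c_lz^l}{\sqrt{l!}}=\int\exp\Big(-(\lambda-1)|x|^2+2\sqrt\lambda\,z\,x\cdot e_1-\frac{z^2}2\Big)d\nu(x). \tag{9}$$

The function

$$u_n(\zeta)=J^{-1}\log|\Phi(\sqrt J\zeta)|-\log|\zeta|-\tfrac12$$

is subharmonic near the annulus $\mathcal A=\{e^{-\tau}\le|\zeta|\le1\}$. If $|\zeta|=e^{-t}$ with $0\le t\le\tau$, then (7) gives $|c_l|\le n^{o(1)}e^{-t(J-l)}$ for all $l$. Since $\sum_lJ^{l/2}/\sqrt{l!}=e^{J/2+o(J)}$, it follows that $u_n\le o(1)$ uniformly on $\mathcal A$.

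Next, complete the square in (9) and apply (2) with $a=\lambda-1$. We have

$$e^{2\tau}=\frac{\lambda+1}{\lambda-1},\qquad e^{2\theta_b}=\frac{1+b^{-2}+\lambda}{1+b^{-2}-\lambda},$$

so the result is

$$|\Phi(z)|\le C\|\nu\|_b\exp\Big(\tfrac12e^{2\tau}(\operatorname{Re}z)^2+\tfrac12e^{2\theta_b}(\operatorname{Im}z)^2\Big). \tag{10}$$

Take $\zeta_0=ie^{-\theta_b}$ if $b\le h$, and $\zeta_0=e^{-\tau}$ if $b>h$. In both cases $\zeta_0\in\mathcal A$, and the bound on $u_n(\zeta_0)$ given by (8) and (10) is $-\eta+o(1)$. By continuity of that bound, $u_n\le-\eta/2$ for large $n$ on a fixed closed disc inside the open annulus.

The harmonic measure of this disc in $\mathcal A$ is bounded below on the circle $|\zeta|=e^{-\tau/2}$. By the two-constants theorem, $u_n\le-\eta'$ on that circle, for some fixed $\eta'>0$. Cauchy's inequality now yields

$$|c_l|\le\Big(e^{-J}\frac{J^l}{l!}\Big)^{-1/2}e^{\tau(l-J)/2-\eta'J}.$$

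By Stirling's formula, there is $\delta\in(0,1)$ such that this is at most $e^{-\eta'J/2}$ whenever $|l-J|\le\delta J$. Together with (7), we obtain

$$|c_l|\le n^{-c}\qquad\text{for all }l\le(1+\delta)J. \tag{11}$$

**Step 4: equal weights exclude (11).** Let $s=\sqrt{(1+\delta/2)J}$. Then

$$e^{-s^2/2}|\Phi(s)|\le\sum_l|c_l|\Big(e^{-s^2}\frac{s^{2l}}{l!}\Big)^{1/2}\le n^{-c}.$$

Here we used (11) for $l\le(1+\delta)J$, and (7) with the Poisson tail bound for larger $l$. On the other hand, (9) gives

$$e^{-s^2/2}\Phi(s)=\int e^{|x|^2}e^{-|\sqrt\lambda x-se_1|^2}\,d(\mu_n-\bar\pi)(x).$$

Each particle has mass $1/n$, so Lemma A.2 gives $\lambda|x_i|^2\le(1+o(1))J$. The same lemma then bounds the contribution of $\mu_n$ by $n^{-c}$. The contribution of $\bar\pi$ has absolute value at least $n^{-o(1)}$, because the unit ball around $se_1/\sqrt\lambda$ lies in its support. This is a contradiction, so (8) is impossible.

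Finally, for any larger $b$, choose $b'\in(h,b)$ with $b'^{-2}>\lambda-1$, and write $b'^2=(1-t)h^2+tb^2$. Hölder's inequality in (1) gives $\|\nu\|_{b'}\le C\|\nu\|_h^{1-t}\|\nu\|_b^t$. The lower bound at $b'$ and (6) imply $\|\nu\|_b\ge n^{-\alpha-o(1)}$. □

The next proposition, proved in Appendix B, transfers the result to the KSD.

**Proposition 4.3.** *Let $\pi=\mathcal N(0,\sigma^2I)$. The optimal $n$-point KSD at bandwidth $h$ is $n^{-\alpha(h)+o(1)}$. A sequence attains this rate if and only if it is near-optimal for $\mathrm{MMD}_h$. In particular, it satisfies the conclusion of Theorem 4.1.*

## 5. Stationary States

Descent algorithms need not find global minimizers, and finite-particle SVGD does not come with an objective to minimize. We now assume only stationarity.

**Assumption 2.** The gradient $\nabla U$ is $\Lambda$-Lipschitz, and $x\cdot\nabla U(x)\ge c|x|^2-C$ for all $x$.

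This implies $ce^{-C|x|^2}\le\pi(x)\le Ce^{-c|x|^2}$. The potential need not be convex or analytic.

**Theorem 5.1.** *Suppose Assumption 2 holds, and fix the Gaussian kernel $k_h$. Consider SVGD, NSVGD, MMD descent or, if $\pi=\mathcal N(0,\sigma^2I)$, KSD descent. There are $c,C,b_0>0$ such that, for large $n$, every stationary state satisfies:*

- *(i) $W_1(\mu_n,\pi)\ge c/\log n$.*
- *(ii) For each kernel whose RKHS is the Sobolev space $H^s(\mathbb R^d)$, $s>d/2$, the MMD is at least $c'(\log n)^{-s}$, where $c'>0$ depends on that kernel. The Laplace kernel has $s=(d+1)/2$.*
- *(iii) $\mathrm{MMD}_b(\mu_n,\pi)\ge n^{-Cb}$ for each $b\le b_0$ and $n\ge n_0(b)$.*

*Proof.* We claim that for $0<r\le c\sqrt L$ and $\delta=cr/L$, the set

$$G_r=\{x\in B_r:\ |x-x_i|\ge\delta\text{ for all }i\}$$

occupies at least half of $B_r$. This is clear if no particle lies in $B_{\sqrt L}$. Otherwise, Lemma A.4 provides a coordinate of $v$ to which Lemma A.5 applies, with $R=A\sqrt L$ and $N=\lceil CL\rceil$. The particles are zeros of this coordinate, which proves the claim.

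For (i) and (ii), take $r=1$. Let $\varphi$ be the convolution of $\mathbf 1_{G_1}$ with a smooth probability density rescaled to have support in $B_{\delta/2}$. Then $\varphi$ vanishes at the particles, and $\int\varphi\,d\pi\ge c$. Moreover $\|\nabla\varphi\|_\infty\le C/\delta$ and $\|\varphi\|_{H^s}\le C_s\delta^{-s}$. Both statements follow by duality.

For (iii), take $r=\sqrt{bL}$, so that $\delta=c\sqrt{b/L}$, and pick $x_0\in G_r$. Fix a real Schwartz function $\chi$ with compactly supported Fourier transform, such that $\int\chi>0$ and $\chi\le0$ for $|y|\ge1$. One such function is $(1-|y|^2)\chi_0(My)^2$, with $\hat\chi_0\in C_c^\infty$ real, even and nonzero, and $M$ large. Set

$$\varphi(x_0+y)=\chi(y/\delta)\exp\big(\nabla U(x_0)\cdot y-\Lambda|y|^2\big).$$

This function is nonpositive at every particle. By Taylor's formula,

$$\varphi(x_0+y)\,\pi(x_0+y)=\pi(x_0)\chi(y/\delta)e^{-E(y)},\qquad 0\le E(y)\le\tfrac32\Lambda|y|^2.$$

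Hence $\int\varphi\,d\pi=\pi(x_0)\delta^d(\int\chi+o(1))\ge n^{-Cb-o(1)}$.

By Fourier inversion of $\chi$, the function $\varphi$ is a superposition of the wave packets in (2), with $a=\Lambda$ and $|\xi|\le C/\delta$. Their total weight is at most $Ce^{|\nabla U(x_0)|^2/4\Lambda}\le Cn^{Cb}$. If $\Lambda b^2\le1/2$, then (2) gives $\|\varphi\|_{\mathcal H_b}\le C_bn^{Cb}$. The constants in the exponents do not depend on $b$, so (iii) follows. □

For minimizers, the logarithmic scale in (i) is the correct one.

**Corollary 5.2.** *Under Assumptions 1 and 2, minimizers of $\mathrm{MMD}_h$ exist for large $n$, and each satisfies*

$$\frac c{\log n}\le W_1(\mu_n,\pi)\le\frac C{\sqrt{\log n}}.$$

*The same holds for KSD minimizers when $\pi=\mathcal N(0,\sigma^2I)$.*

*Proof.* If $\mathrm{MMD}_h\le1/(2n)$, then $p(x_i)\ge1/(2n)$ for all $i$, so the particles lie in $B_{C\sqrt L}$. Appendix B gives the same confinement for the KSD. Minimizers therefore exist, and they are stationary, which gives the lower bound.

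For the upper bound, smooth $\mu_n$ and $\pi$ by a Schwartz probability density, rescaled to have Fourier support in $B_{\sqrt L/h}$. This moves each measure by $O(L^{-1/2})$ in $W_1$. By (1), the difference $f$ of the smoothed densities has $\|f\|_2\le Cn^{1/4}\,\mathrm{MMD}_h\le Cn^{-3/4}$. Their second moments are $O(L)$. Splitting at $|x|=L^2$ gives $\int|x||f|\,dx=O(1/L)$, which bounds their $W_1$ distance. □

For the two gradient flows, polynomial Wasserstein accuracy is lost within polynomial time.

**Corollary 5.3.** *Run MMD or KSD descent under the hypotheses of Theorem 5.1, from a configuration with discrepancy $D_0$. For each $\varepsilon>0$ and all large $n$, the set of times at which $W_1(\mu_n(t),\pi)\le n^{-\varepsilon}$ has Lebesgue measure at most $n^{C_\varepsilon}D_0^2$.*

*Proof.* Fix $b\le b_0$ with $Cb<\varepsilon$. For these flows, Lemma A.4 does not require stationarity. With $r=\sqrt{bL}$, the threshold in Lemma A.5 is at least $n^{-M}$ for some $M=M(b)$. The proof of (iii) therefore applies whenever $\max_i|v(x_i)|\le n^{-M}$, and gives $W_1\ge bn^{-Cb}>n^{-\varepsilon}$. At all other times, the squared discrepancy decreases at rate $\frac2n\sum_i|v(x_i)|^2\ge n^{-2M-1}$. □

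## 6. Conclusion

For targets with isotropic Gaussian tails, the $n^{-1}$ rate of Xu et al. can be improved at any one Gaussian bandwidth. Taking the full improvement fixes the exponent at every other bandwidth, and makes the points worse than random ones at small bandwidths. Under Assumption 2, stationarity alone rules out polynomial Wasserstein rates.

Our results are asymptotic, with fixed dimension and bandwidth. We have not closed the gap between the two powers of $\log n$ in Corollary 5.2. For SVGD and NSVGD, we treat stationary states but not trajectories. We also prove no upper bound for the Laplace-kernel versions of these algorithms, which Xu et al. found to be more robust.

## A. Lemmas

Lemmas A.1–A.3 use Assumption 1 and the notation of the proof of Theorem 4.1.

**Lemma A.1.** *If $\nu$ is supported in $B_{C\sqrt L}$ and has total variation at most $C$, then $|\nu(\mathbb R^d)|\le n^{o(1)}\|\nu\|_h+n^{-\alpha-1}$.*

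*Proof.* The mass of $\nu$ is a constant multiple of $\int k\star\nu\,dx$. On $B_{A\sqrt L}$, use $|k\star\nu|\le\|\nu\|_h$. For $A$ large, the Gaussian decay of $k$ bounds the remaining contribution by $n^{-\alpha-1}$. □

**Lemma A.2.** *If (6) holds, then $\int e^{|x|^2}d\mu_n\le n^{o(1)}$.*

*Proof.* We begin with a rough confinement. Fix $\omega>h^2$. By (2), the function $e^{-|x-x_i|^2/\omega}$ has bounded norm in $\mathcal H_h$. Testing (6) against it gives

$$\frac1n\le n^{o(1)}e^{-|x_i|^2/(1+\omega)}+o(1/n).$$

Since $\omega>h^2$ is arbitrary and $1+h^2=\cosh^2\tau$, we obtain

$$\max_i|x_i|^2\le(\cosh^2\tau+o(1))L. \tag{12}$$

Now let $m=\lfloor J/2\rfloor$ and

$$g(x)=e^{-(\lambda-1)|x|^2}\sum_{|j|\le m}\frac{\mathrm{He}_j(\sqrt{2\lambda}\,x)^2}{j!},$$

where $\mathrm{He}_j$ is the tensor product polynomial. Then $g\ge0$ and $\int ge^{-|x|^2}dx\le CL^d$. The function $ge^{-|x|^2}$ is a linear combination of the $\psi_j$ with $|j|\le J$. By orthogonality and $|\psi_j|\le1$, its coefficients are $O(L^d)$. For these $j$, (5) and (6) give $|c_j(\nu)|\le n^{o(1)}$. Consequently

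$$\int g\,d\mu_n=\int g\,d\bar\pi+\int g\,d\nu\le n^{o(1)}. \tag{13}$$

The sum defining $g$ is the diagonal of the reproducing kernel of polynomials of degree at most $m$ for a radial weight. Thus $g$ is radial, and $g(x)\ge e^{|x|^2}H_l(\sqrt{2\lambda}|x|)^2$ for all $l\le m$.

The Plancherel–Rotach formula (Szegő, 1975, Theorem 8.22.9) gives

$$\log H_l(\sqrt{4l+2}\cosh s)^2=-(2l+1)(\sinh s\cosh s-s)+O(\log l)$$

as $l\to\infty$, uniformly for $s$ in compact subsets of $(0,\infty)$. Put $R_l^2=(2l+1)/\lambda$. For $|x|=R_l\cosh s$, it follows that

$$\log g(x)\ge R_l^2\,\Gamma(s)-O(\log L),\qquad \Gamma(s)=\cosh^2s-\lambda(\sinh s\cosh s-s). \tag{14}$$

We have $\Gamma(0)=1$, and $\Gamma'(s)=2\sinh s\,(\cosh s-\lambda\sinh s)$ is positive on $(0,\tau)$. Hence $\Gamma>1$ on $(0,s_1]$ for some $s_1>\tau$.

Fix $s_0\in(0,\tau)$, and note that $R_m^2=L+O(1)$. By (13), $g(x_i)\le n^{1+o(1)}$ at every particle. So (14) with $l=m$ excludes particles from the shell $R_m\cosh s_0\le|x|\le R_m\cosh s_1$. By (12), there are none beyond it.

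If $L^{1/4}\le|x|\le R_m\cosh s_0$, choose the least $l$ with $R_l\cosh s_0\ge|x|$. Then $l\le m$ and $s=s_0+o(1)$, so (14) gives

$$\log g(x)\ge\frac{|x|^2}{\cosh^2s_0}-O(\log L)\ge|x|^2-L\sinh^2s_0-O(\log L).$$

For $|x|\le L^{1/4}$ we have $e^{|x|^2}\le n^{o(1)}$. Thus (13) yields $\int e^{|x|^2}d\mu_n\le n^{\sinh^2s_0+o(1)}$. Let $s_0\downarrow0$. □

**Lemma A.3.** *$Q_n(h)\le n^{-\alpha+o(1)}$.*

*Proof.* Fix $\delta\in(0,1/2)$. Let $R^2=(1-\delta)L$ and $\mathcal J=\{j:|j|\le(1-2\delta)J\}$. We first move the target into $B_R$.

On the diagonal, (4) gives $|\psi_j(x)|\le C_\theta e^{\theta|j|-\lambda\tanh\theta\,|x|^2}$. Choose $\theta$ so small that $(1-\delta)\tanh\theta>(1-2\delta)\theta$. Then $\int_{|x|>R}|\psi_j|\,dx\le n^{-c}$ for $j\in\mathcal J$.

The Gram matrix of these $O(L^d)$ functions in $L^2(B_R)$ therefore differs entrywise by at most $n^{-c}$ from a fixed multiple of the identity. So there is $u$ in their span with

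$$\int_{B_R}u\psi_j\,dx=\int_{|x|>R}\psi_je^{|x|^2}d\bar\pi\quad(j\in\mathcal J),\qquad \|u\|_\infty\le n^{-c+o(1)}.$$

For large $n$, the density $\tilde\pi=(\pi+ue^{-|x|^2})\mathbf 1_{B_R}$ lies between $\pi/2$ and $2\pi$ on $B_R$. The coefficients $c_j(\tilde\pi-\bar\pi)$ vanish on $\mathcal J$ and are bounded by $n^{o(1)}$ elsewhere. By (5),

$$\|\tilde\pi-\bar\pi\|_h\le n^{-(1-2\delta)\alpha+o(1)}.$$

By Lemma A.1, this bound persists when we normalize $\tilde\pi$ to have mass one, which we now do.

We use the following result (Kane, 2015, Theorem 4). Consider a compact path-connected space with a probability measure of full support. Let $V$ be a space of continuous mean-zero functions of finite dimension $M\ge2$, and let $K=\sup_{f\in V\setminus\{0\}}\sup f/|\inf f|$. For each $n>(M-1)(K+1)$ there are $n$ points with $\sum_if(x_i)=0$ for all $f\in V$.

Apply this on $(B_R,\tilde\pi)$ to the mean-zero polynomials of degree at most $D=2\lceil L^2\rceil$, so that $M=n^{o(1)}$. For $f\in V$, let $P=f-\inf_{B_R}f$. Markov's inequality on the ball gives $|\nabla P|\le CD^2R^{-1}\sup P$. Thus $P\ge\frac12\sup P$ on a subset of $B_R$ of volume at least $c(R/D^2)^d$. Since $\tilde\pi\ge n^{-1+\delta-o(1)}$ on $B_R$,

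$$|\inf f|=\int P\,d\tilde\pi\ge n^{-1+\delta-o(1)}\sup f.$$

So $K\le n^{1-\delta+o(1)}$. For every large $n$, some $\mu_n$ supported in $B_R$ therefore has the same moments as $\tilde\pi$ up to degree $D$.

Expanding $k$ in powers of $|x-y|^2$ gives

$$\|\mu_n-\tilde\pi\|_h^2\le\frac{4(2L/h^2)^{D/2+1}}{(D/2+1)!},$$

which decays faster than any power of $n$. Let $\delta\downarrow0$. □

**Lemma A.4.** *In the setting of Theorem 5.1, suppose some particle lies in $B_{\sqrt L}$. For SVGD and NSVGD, suppose also that $\mu_n$ is stationary. There are constants $A,C$ such that, for large $n$, some coordinate $u$ of $v$ is entire and satisfies*

$$\sup_{B_{A\sqrt L}}|u|\ge e^{-CL},\qquad \sup_{z\in\mathbb C^d,\ |z|\le2A\sqrt L}|u(z)|\le e^{CL}.$$

*Proof.* **Lower bound for SVGD and NSVGD.** In (3) we have $1\le m_j\le\sqrt n$. Fix $i$, and let $\omega_j$ be the probability weights proportional to $m_jk(x_i,x_j)$. Jensen's inequality gives

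$$\sum_j\omega_j\frac{|x_i-x_j|^2}{2h^2}\le\log\frac{\sum_jm_j}{\sum_jm_jk(x_i,x_j)}\le\frac32L.$$

The same estimate with all $m_j=1$ shows that $|\nabla\log\rho(x_i)|\le C\sqrt L$ at every particle. Thus $q_j=\nabla U(x_j)+O(\sqrt L)$.

Stationarity means $\sum_j\omega_jq_j=h^{-2}\sum_j\omega_j(x_i-x_j)$. As $\nabla U$ is Lipschitz, we get $|\nabla U(x_i)|\le C\sqrt L$. By Assumption 2, all $|x_i|$ and $|q_i|$ are then at most $C\sqrt L$. At $x=A\sqrt L\,e_1$ with $A$ large, the first coordinate of each bracket in (3) is at least one. Hence $v(x)\cdot e_1\ge e^{-CL}$.

**An obstruction from equal weights.** We claim that there are $T$ and $K\ge2$ such that

$$\sup_{B_{2T\sqrt L}}|\rho-ap|\ge n^{-K}\qquad\text{for every }a\in\mathbb R. \tag{15}$$

Suppose this fails for some $a$. Evaluating at the given particle and at the origin shows that $1/(2n)\le a\le C$. Choose $A_0$, independent of $T$ and $K$, so that $ap\le n^{-2}$ outside $B_{A_0\sqrt L}$. Since $\rho\ge1/n$ at each particle, no particle lies in $B_{2T\sqrt L}\setminus B_{A_0\sqrt L}$. For $T>A_0$ and $|x|=T\sqrt L$, it follows that

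$$\rho(x)\le n^{-(T-A_0)^2/2h^2}.$$

The Gaussian lower bound on $\pi$ gives $ap(x)\ge cn^{-1-T^2/2h_1^2}$ for a fixed $h_1>h$. For $T$ large, this is more than twice the bound on $\rho(x)$. Taking $K>2+T^2/2h_1^2$ gives a contradiction, which proves (15).

Fix these $T$ and $K$. Suppose now that $|v|\le n^{-M}$ on $B=B_{A\sqrt L}$. Call a quantity *negligible* if, for any prescribed $K'$, it is $O(n^{-K'})$ once the constants $A$ and $M$ are large enough. We show that $\rho-ap$ is negligible on $B_{2T\sqrt L}$ for some $a$, contradicting (15).

**Lower bound for MMD descent.** On $B$, the function $\rho-p$ differs negligibly from a constant. On $\partial B$ it is at least $-p$, which is negligible. Also $\int_B(\rho-p)\le\int_{B^c}p$, which is negligible too. The constant is therefore negligible, and we take $a=1$.

**Lower bound for KSD descent.** Rescale so that $\pi\propto e^{-|x|^2}$. Then $p\propto e^{-|x|^2/(1+2h^2)}$. Put $g=\rho/p$. From the definition of the Stein kernel,

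$$F=\pi^{-1}\nabla\cdot(\pi w),\qquad w=\int(\nabla_yk-2yk)\,d\mu_n(y)=-(1+2h^2)\,p\,\nabla g.$$

We have $|F(x)|\le C(1+|x|^2)$ and $\int F\,d\pi=0$. As $F$ differs negligibly from a constant on $B$, it is negligible there. Integration by parts gives

$$(1+2h^2)\int|\nabla g|^2p\,d\pi=\int Fg\,d\pi.$$

The right side is negligible, because $g\pi\le\pi/p\le Ce^{-c|x|^2}$.

On $B_{2T\sqrt L}$ we have $p\pi\ge n^{-C}$ and $|\nabla g|\le n^C$, with $C$ independent of $A$ and $M$. The Poincaré inequality on this ball makes $g-a$ negligible in $L^2$, for some $a$. The gradient bound then makes it negligible uniformly. So $\rho-ap=p(g-a)$ is negligible.

**Upper bound.** For complex $z$ and real $y$,

$$|k(z,y)|=\exp\Big(\frac{|\operatorname{Im}z|^2-|\operatorname{Re}z-y|^2}{2h^2}\Big).$$

In each of the four cases, $v$ is a combination of averages of $k(z,y)$ times polynomials of fixed degree in $z$ and $z-y$. The coefficients are at most $C\sqrt{nL}$. The bound $e^{CL}$ follows. □

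**Lemma A.5.** *There is $c_d>0$ with the following property. Let $u$ be entire on $\mathbb C^d$ and real on $\mathbb R^d$. Suppose that $\sup_{B_R}|u|\ge e^{-N}$ and $\sup_{|z|\le2R}|u(z)|\le e^N$ for an integer $N\ge1$. If $0<r\le c_dR$, then at least half of $B_r$, by volume, lies at distance at least $c_dr/N$ from*

$$S=\{x\in\mathbb R^d:|u(x)|\le\epsilon\},\qquad \epsilon=e^N(r/R)^{10N}.$$

*Proof.* We use two facts about a nonzero real polynomial $P$ of degree at most $D$.

- For $E\subset B_r$ of positive volume, $\sup_{B_r}|P|\le(4d|B_r|/|E|)^D\sup_E|P|$ (Brudnyi & Ganzburg, 1973).
- If $D\delta\le r$, the $\delta$-neighborhood of $\{P=0\}\cap B_{2r}$ has volume at most $C_dD\delta r^{d-1}$ (Wongkew, 1993).

Expand $u=\sum_lP_l$ into homogeneous polynomials. Cauchy's inequality gives $\sup_{B_t}|P_l|\le e^N(t/2R)^l$. The terms with $l>5N$ contribute at most $e^{-N}/2$ on $B_R$. Hence some $l\le5N$ has $\sup_{B_R}|P_l|\ge e^{-N}/(12N)$.

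Let $D=10N$ and $P=\sum_{l\le D}P_l$. For $r\le R/2$, we have $|u-P|\le\epsilon$ on $B_{2r}$. The coefficients of a univariate polynomial of degree at most $D$ are bounded by $3^D$ times its supremum on $[-1,1]$. Applying this along diameters of $B_r$ gives

$$\sup_{B_r}|P|\ge3^{-D}(r/R)^{5N}\frac{e^{-N}}{12N}.$$

By the first fact, $E=\{x\in B_r:|P(x)|\le2\epsilon\}$ has volume at most $C_d(r/R)^{1/2}|B_r|$. This is at most $|B_r|/4$ when $c_d$ is small.

Let $\delta=c_dr/N$, and suppose $x\in B_r\setminus E$ is within $\delta$ of a point $y\in S$. Then $|P(y)|\le2\epsilon<|P(x)|$, so the segment from $x$ to $y$ meets $\{P^2=4\epsilon^2\}\cap B_{2r}$. The polynomial $P^2-4\epsilon^2$ is nonzero, since $E\ne B_r$. By the second fact, such points $x$ occupy at most another quarter of $B_r$ when $c_d$ is small. □

## B. Proof of Proposition 4.3

Rescale so that $\pi\propto e^{-|x|^2}$. It suffices to show that, for $1<\gamma\le\alpha+1$ and along any subsequence, the KSD is at most $n^{-\gamma+o(1)}$ if and only if $\mathrm{MMD}_h$ is.

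Let $\kappa(x)=e^{-|x|^2/h^2}$, so that $\kappa\star\kappa$ is proportional to $k$ and $\|\nu\|_h=C\|\kappa\star\nu\|_2$. Put $f=\kappa\star\mu_n$ and $f_0=\kappa\star\pi\propto e^{-|x|^2/(1+h^2)}$. Then

$$\mathrm{KSD}(\mu_n|\pi)=C\|\kappa\star(\nabla\mu_n+2x\mu_n)\|_2=C\|(1+h^2)\nabla f+2xf\|_2=C'\|f_0\nabla(f/f_0)\|_2. \tag{16}$$

Suppose first that the KSD is at most $n^{-\gamma+o(1)}$. The Poincaré inequality for the Gaussian weight $f_0^2$ gives

$$\|\mu_n-a\pi\|_h\le C\,\mathrm{KSD}(\mu_n|\pi),\qquad a=\frac{\int ff_0}{\int f_0^2}\in[0,C].$$

Testing against $k(\cdot,x_i)$ yields $1/n\le ap(x_i)+o(1/n)$, so all particles lie in $B_{C\sqrt L}$. Lemma A.1 applied to $\mu_n-a\bar\pi$ gives $|1-a|\le n^{-\gamma+o(1)}$. The MMD bound follows.

Conversely, suppose that $\mathrm{MMD}_h\le n^{-\gamma+o(1)}$. The same test confines the particles to $B_{C\sqrt L}$. The operator $(1+h^2)\nabla+2x$ annihilates $f_0$, so (16) gives

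$$\mathrm{KSD}(\mu_n|\pi)\le C\|\nabla(f-f_0)\|_2+C\|x(f-f_0)\|_2.$$

Split the first norm at $|\xi|=A\sqrt L$ in frequency, and the second at $|x|=A\sqrt L$ in space. For $A$ large, Gaussian decay makes both tails at most $n^{-\alpha-1}$. The remaining parts are at most $CA\sqrt L\,\|f-f_0\|_2\le n^{-\gamma+o(1)}$. □
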